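# Deterministic Byzantine Robust Aggregation in Small Memory Needs Cryptography, and Lattices Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong robust aggregator averages $n$ vectors in $d$ dimensions, an $\epsilon$ fraction of them corrupted, with a bias that does not grow with $d$. Practical aggregators process the coordinates in chunks, and the HiDRA attack of Choudhary, Kolluri and Saxena exploits this to make the bias grow again. Its authors argue that such a weakness is inherent in deterministic aggregators. The known fast defenses leave this claim untouched, because they rely on coins that the attacker cannot see.

We show that the claim is true against unbounded attackers and, under the learning with errors (LWE) assumption, false against efficient ones. First, we attack every deterministic chunked aggregator whose memory times number of passes is $o(n^2)$, where $d\ge n$. The benign vectors are i.i.d., and the attacker changes only $\epsilon n$ of them. Second, this attack runs in polynomial time unless infinitely-often one-way functions exist. Third, from LWE we construct a deterministic strong aggregator with time $n^{1+\delta}d$, memory $n^{1+\delta}$ and $n^\delta$ passes, for any $\delta>0$. It uses one short random string that is published in advance, and no efficient attacker can find an input on which it fails. The construction is a general method for derandomizing circuits with small overhead.

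## 1. Introduction

Distributed training repeatedly averages gradients supplied by parties who may be malicious. A robust aggregator limits the *bias*, which is the distance between its output and the mean of the benign gradients. Suppose an $\epsilon$ fraction of the inputs is corrupted and the benign ones have variance at most $\sigma^2$ in every direction. The best possible bias is then $\Theta(\sqrt\epsilon\,\sigma)$. Aggregators that attain it are called *strong*, and polynomial-time ones are known [2].

Gradients are long, so implementations cut them into chunks of coordinates [3]. Choudhary, Kolluri and Saxena [1] showed that aggregating $c$ chunks separately allows a bias of $\Omega(\sqrt{\epsilon c}\,\sigma)$. They went on to argue that deterministic, general-purpose aggregators cannot escape this weakness. Their evidence is a reduction from finding the direction of maximum variance, on one family of inputs.

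Randomized strong aggregators do run in nearly linear time [4], [5], [6]. Their analyses need the coins to be independent of the input. An attacker who knows the start vector of a power iteration, for example, can place its corruptions orthogonally to it. In the threat model of [1], the attacker knows the whole aggregation function. That is also the situation when replicas must agree on an aggregate, or when an auditor must be able to recompute it. We therefore ask: *can a strong aggregator scale without keeping any secret?*

**Our work.** We show that the answer depends on cryptography. Table 1 summarizes the results.

*Table 1. Bias in units of $\sqrt\epsilon\,\sigma$, for constant $\epsilon$, $n\le d\le\mathrm{poly}(n)$, chunks of constant size, and any $0<\delta<1$. Memory means bits carried between chunks.*

| Aggregator | Attacker | Memory × passes | Bias |
|---|---|---|---|
| Separate chunks [1], [3] | efficient | $0$ | $\Omega(\sqrt d)$ when $d=n$ |
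| Deterministic, stores the Gram matrix | unbounded | $\tilde O(n^2)$ | $O(1)$ |
| Randomized filter | cannot see the coins | $\tilde O(n)$ | $O(1)$ |
| **Any deterministic (Theorem 1)** | unbounded | $n^{2-\delta}$ | $\Omega(n^{\delta/4})$ |
| **The same, if there are no one-way functions (Theorem 2)** | efficient | $n^{2-\delta}$ | $\Omega(n^{\delta/4})$ |
| **Deterministic with a public string, from LWE (Theorem 3)** | efficient | $n^{1+\delta}$ | $O(1)$ |

Our attack, ECHO, applies however the aggregator computes within a chunk and however many passes it makes. It makes all messages between chunks follow the distribution they would have on a clean data set with a different mean. It thereby obtains HiDRA's $\sqrt c$ factor even when the chunks communicate.

**Cryptography is necessary and sufficient.** The only costly step of ECHO is sampling from conditional distributions, and this is easy unless one-way functions exist. So every small-memory deterministic defense against efficient attackers yields a one-way function. Conversely, LWE yields such a defense. Bad inputs for it exist, by Theorem 1, but cannot be found.

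**Our contribution.** We prove an unconditional form of the bottleneck proposed in [1], at the right memory threshold up to logarithms. We then show how to bypass it under a standard assumption. The method, Theorem 4, applies to any randomized circuit that decides a problem or estimates a point in a metric space. Our results are asymptotic, and we make no claim that the defense is practical.

## 2. Background & Problem Setup

### 2.1. The Problem: Byzantine Robust Aggregation

The benign vectors are the rows $x_1,\dots,x_n$ of a matrix $X\in\mathbb R^{n\times d}$. Let $\mu(X)$ be their mean, and let
$$\sigma(X)^2=\Big\|\tfrac1n\textstyle\sum_i(x_i-\mu(X))(x_i-\mu(X))^\top\Big\|_2 .$$
A matrix $Y$ with rows $y_i$ is an *$\epsilon$-corruption* of $X$ if the two differ in at most $\epsilon n$ rows. We assume that $\epsilon\le1/5$ and that $\epsilon n$ is a positive integer. We also assume that $d\le\mathrm{poly}(n)$ and that $Y$ has $O(\log n)$-bit integer entries, as in fixed-point arithmetic.

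A vector $u$ is *$K$-accurate for $Y$* if
$$\|u-\mu(X)\|_2\le K\sqrt\epsilon\,\sigma(X)$$
for every $X$ of which $Y$ is an $\epsilon$-corruption. We call $K$ the *bias factor*. A strong aggregator has constant bias factor.

### 2.2. Chunked Computation

A *chunked aggregator* makes $p$ passes over the chunks, in a fixed order, and carries $s$ bits from each chunk to the next. It writes each output coordinate while the corresponding chunk is loaded.

Our attack works in a more general model. The coordinates are divided into $c$ *shards*, and party $j$ holds the columns $Y_j$ of shard $j$. The parties follow a deterministic protocol that writes at most $B$ bits in total on a shared board. Each party then outputs its own coordinates, as a function of $Y_j$ and the board. Local computation and the number of rounds are unrestricted. Grouping consecutive chunks into shards turns a chunked aggregator into such a protocol with $B\le csp$.

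**Threat model.** The aggregator may depend on a string $\mathsf{crs}$ that is drawn once and published. For each value of $\mathsf{crs}$ it is an ordinary deterministic function $f$. The attacker knows $f$ before choosing $Y$. The string plays the same formal role as the key of a collision-resistant hash function: it prevents a bad input from being built into the attacker.

In our attack, the attacker sees $X$ but has no control over it. In our defense, the attacker may choose the entire input.

## 3. Robust Aggregators

Our defense starts from a randomized filter. For nonzero weights $w\in[0,1]^n$, write
$$|w|=\sum_iw_i,\qquad \mu_w=\frac1{|w|}\sum_iw_iy_i,\qquad M_w=\sum_iw_i(y_i-\mu_w)(y_i-\mu_w)^\top .$$
Let $h=\lceil\log_2n\rceil$. The parameters $\ell=O(\log n)$ and $L=O(\log^2n)$ are fixed in Appendix A.1.

> **Algorithm 1: Randomized filter.** Start with $w=(1,\dots,1)$ and repeat at most $L$ times.
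>
> 1. Estimate each score $\tau_i=\|M_w^h(y_i-\mu_w)\|_2^2$. The estimate $\tilde\tau_i$ is the average of $\langle g,M_w^h(y_i-\mu_w)\rangle^2$ over $O(\log n)$ fresh random sign vectors $g$.
> 2. Record $w$ and $Z=\sum_iw_i\tilde\tau_i$. Stop if $Z=0$.
> 3. Let $\theta$ be the least integer power of two with $\sum_iw_i\tilde\tau_i\min(1,\theta\tilde\tau_i)\ge Z/8$.
> 4. Multiply each $w_i$ by $1-\min(1,\theta\tilde\tau_i)$ and round down to a multiple of $2^{-\ell}$. Stop if $|w|<(1-3\epsilon)n$.
>
> Return the recorded $w$ with the least $Z$.

**Proposition 1.** *For every $Y$, with probability at least $0.999$, Algorithm 1 returns $w$ such that $\mu_w$ is $33$-accurate. The algorithm is a Boolean circuit of size $\tilde O(nd)$ and depth $\mathrm{polylog}(n)$. The circuit can be evaluated in $\mathrm{polylog}(n)$ passes over the columns while storing $\tilde O(n)$ wire values.*

The ingredients are known [5], [7], [8], [9]. We give a proof in Appendix A.1 because we need a finite-precision version.

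The exact scores are determined by the Gram matrix $YY^\top$. So two passes and $\tilde O(n^2)$ bits give a deterministic strong aggregator. We show next that this cannot be substantially improved.

## 4. The ECHO Attack

### 4.1. Warm up: Shards That Do Not Communicate

**Benign data.** Let $\alpha=\epsilon/4$. In each shard, fix $m$ *active* coordinates and choose one of them uniformly at random to be *special*. Let $k=(k_1,\dots,k_c)$ list the special coordinates. Given $k$, the benign vectors are i.i.d. and have independent entries:

- $\mathrm{Ber}(\alpha/2)$ on special coordinates;
- $\mathrm{Ber}(\alpha)$ on the other active coordinates;
- zero elsewhere.

This distribution does not depend on the protocol. The attacker knows $k$, which can in any case be read from the column means. Let $U$ be the *null* distribution on matrices, in which all active entries are independent $\mathrm{Ber}(\alpha)$.

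**A first corruption.** Put $q_0=\alpha/2$ and $q_1=(1+\alpha)/2$. Draw independent labels $z_i\sim\mathrm{Ber}(\alpha)$. In each row with $z_i=1$, redraw the special entries independently from $\mathrm{Ber}(q_1)$. Call the result $Y^0$. Its rows are i.i.d., and we denote their law by $P$.

Since $(1-\alpha)q_0+\alpha q_1=\alpha$, each shard of $Y^0$ has exactly its null distribution. A party working alone cannot locate its special coordinate. It therefore errs by $\Omega(\alpha)$ on some coordinate, and these errors add up as in HiDRA.

### 4.2. Vulnerability When Shards Communicate

The special columns of $Y^0$ are correlated through $z$, and a protocol can detect this. We remove the evidence by changing a few more rows.

The *transcript* $\Pi(Y)$ consists of the board and one bit for each active coordinate. That bit says whether the output there is *low*, meaning below $3\alpha/4$. The inputs with a given transcript form a product set over the shards. This is the usual rectangle property, which survives because each extra bit depends only on one shard and the board.

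We first define a target distribution $Q$, depending on $k$, under which the transcript reveals nothing about $k$. For $\eta\in[0,1]$ and $b\in\{0,1\}$, let
$$q_b(\eta)=\begin{cases}q_b\,\eta/\alpha,&\eta\le\alpha,\\[2pt]1-(1-q_b)(1-\eta)/(1-\alpha),&\eta\ge\alpha.\end{cases}$$
Then $q_b(\alpha)=q_b$, and
$$(1-\alpha)q_0(\eta)+\alpha q_1(\eta)=\eta.\tag{1}$$

> **Algorithm 2: The target distribution $Q$.**
>
> 1. Let $\Pi$ be the transcript of a sample from $U$. Independently draw $z\sim\mathrm{Ber}(\alpha)^n$.
> 2. For each shard $j$, using fresh randomness, build its special column $a_1,\dots,a_n$ in order. To choose $a_i$, draw $n$ samples from $U$ conditioned on transcript $\Pi$ and on column $k_j$ beginning with $a_1,\dots,a_{i-1}$. Let $\hat\eta_i$ be the fraction of these samples whose next entry in that column is $1$. Draw $a_i\sim\mathrm{Ber}(q_{z_i}(\hat\eta_i))$.
> 3. Independently for each $j$, draw shard $j$ from $U$ conditioned on $\Pi$ and on its completed special column.

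The attacker then moves $Y^0$ to $Q$ one row at a time, keeping the existing row whenever it can.

> **Algorithm 3: ECHO.** Form $Y^0$ from $X$ as in Section 4.1. For $i=1,\dots,n$:
>
> 1. Draw $y'$ from the law of row $i$ under $Q$, given the rows $y_1,\dots,y_{i-1}$ already chosen.
> 2. List $y_i^0$ and $y'$ in random order. Let $\beta\in\{1,2\}$ be the position of $y'$.
> 3. Draw $n-1$ independent samples from the conditional law of $\beta$, given the earlier rows and the ordered pair. Let $n_1,n_2$ count the ones and twos among these samples together with $\beta$.
> 4. With probability $\min(1,n_{3-\beta}/n_\beta)$, set $y_i=y_i^0$. Otherwise set $y_i=y'$.
>
> Submit $Y$ if it is an $\epsilon$-corruption of $X$. Otherwise give up.

### 4.3. Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose each of the $c$ shards has at least $m$ coordinates, and*
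$$m\ge C,\qquad cm\le n,\qquad B/m+c+\log n\le\epsilon^3n/C.\tag{2}$$
*Let $f$ be any deterministic protocol that writes at most $B$ bits, and draw $X$ as in Section 4.1. With probability at least $0.95$, ECHO produces an $\epsilon$-corruption $Y$ with*
$$\|f(Y)-\mu(X)\|_2>\sqrt{\epsilon c}\;\sigma(X)/C .$$

*Proof.* We use Lemmas 1.1 and 1.2, stated below and proved in Appendix A.

*Few rows change.* By a Chernoff bound, forming $Y^0$ changes at most $\epsilon n/2$ rows with probability $0.99$. By the two lemmas and Jensen's inequality, the expected number of further changes is at most
$$\sqrt{6n(B/m+c)/\alpha}+\sqrt n .$$
By (2), this is at most $\epsilon n/200$ when $C$ is large. So there are at most $\epsilon n/2$ further changes with probability $0.99$.

*Many outputs are wrong.* Call an active coordinate *wrong* if it is special and not low, or low and not special. By Lemma 1.1, $k$ is still uniform given $\Pi(Y)$.

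If at least $2c$ coordinates are low, then at least $c$ are wrong. Otherwise, the expected number of low special coordinates is below $2c/m$. Markov's inequality then gives at least $c/2$ wrong coordinates with probability at least $1-4/m\ge0.99$.

On a wrong coordinate, the output is at least $\alpha/4$ from the population mean. By a Chernoff bound and (2), with probability $0.99$ every coordinate of $\mu(X)$ is within $\alpha/8$ of its population mean. The bias is then at least $(\alpha/8)\sqrt{c/2}$.

*The benign variance is small.* Consider a matrix with at most $n$ rows and columns whose entries are independent, centered, bounded by $1$ and of variance at most $\alpha$. Its expected spectral norm is $O(\sqrt{\alpha n}+\sqrt{\log n})$ [10]. Hence, with probability $0.99$,
$$\sigma(X)^2\le\|X-\mathbb E[X\mid k]\|_2^2/n=O(\alpha).$$
A union bound over the five events finishes the proof. ∎

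Below, $\mathrm{KL}$ is relative entropy in nats and $\mathrm{TV}$ is total variation distance.

**Lemma 1.1.** *For every $k$, the transcript has the same law under $Q$ as under $U$. Moreover,*
$$\mathbb E_k\,\mathrm{KL}(Q\,\|\,P^n)\le\frac3\alpha\Big(\frac Bm+c\Big).$$

**Lemma 1.2.** *Let $Q$ be any finitely supported law on matrices with $n$ rows. Let $Q_i$ be the law of the first $i$ rows, and put $\Gamma(Q)=\sum_i\mathrm{TV}(Q_i,Q_{i-1}\times P)$. The loop in Algorithm 3 maps $Y^0\sim P^n$ to $Y\sim Q$ and changes at most $2\Gamma(Q)+\sqrt n$ rows in expectation. Also, $\Gamma(Q)\le\sqrt{n\,\mathrm{KL}(Q\|P^n)/2}$.*

Lemma 1.2 is Marton's coupling argument [11], arranged so that it needs only conditional samples.

**Bias vs. memory.** Fix $\epsilon$ and let $d\ge n$. Consider a deterministic aggregator with $c_0$ equal chunks and $n\le sp\le n^2$. Take $m=\lfloor n/2c\rfloor$, and take $c$ to be the smaller of $c_0$ and a small constant times $n/\sqrt{sp}$. Then (2) holds for large $n$, so the bias factor is
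$$\Omega\Big(\min\big\{\sqrt{c_0},\ (n^2/sp)^{1/4}\big\}\Big)$$
whenever this minimum exceeds a constant. With many chunks, a strong aggregator therefore needs $sp=\Omega(n^2)$. This matches the Gram matrix method up to logarithms.

The theorem also bounds the number of inner products. Suppose an aggregator works coordinate by coordinate, except for $J$ sums of $O(\log n)$-bit terms over all coordinates. Then $B=O(cJ\log n)$, so a constant bias factor requires $J=\Omega(n^2/\log n)$.

### 4.4. Is Cryptography Necessary?

An *infinitely-often one-way function* is a polynomial-time function that no probabilistic polynomial-time algorithm inverts with inverse-polynomial probability on all large input lengths. We use the following result of Impagliazzo and Luby [12].

> Suppose no such function exists. Let $(V,W)$ be a pair that can be sampled in time $\mathrm{poly}(n)$, and let $r$ be a polynomial. Then some probabilistic polynomial-time algorithm $I$ satisfies $\mathrm{TV}\big((V,W),(V,I(V))\big)\le1/r(n)$ for all large $n$.

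**Theorem 2.** *Fix a rational $\epsilon$. Consider a polynomial-time family of deterministic protocols whose parameters are efficiently computable and satisfy (2). Let $\mathsf{crs}$ be drawn by any polynomial-time sampler. If infinitely-often one-way functions do not exist, then for all large $n$ a probabilistic polynomial-time attacker, given $\mathsf{crs}$, achieves the conclusion of Theorem 1 with probability at least $0.9$.*

*Proof.* We implement Algorithm 2 first. Consider the sampler that draws $\mathsf{crs}$, a matrix $W\sim U$, a uniform active coordinate $l$, and a uniform $i\in\{0,\dots,n\}$. Let $V$ consist of $\mathsf{crs}$, $l$, $i$, $\Pi(W)$ and the first $i$ entries of column $l$.

Each conditional draw in Algorithm 2 asks for $W$ given $V$. By the first paragraph of Appendix A.2, its query has exactly the law of $V$ given the relevant pair $(l,i)$. There are at most $n(n+1)$ such pairs. Answering one such query with $I$ therefore costs at most $n(n+1)/r(n)$ in total variation.

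Replace the draws by calls to $I$ from last to first, so that each replaced draw still receives an ideally distributed query. There are polynomially many draws. For a suitable $r$ we obtain a polynomial-time sampler of a law $\tilde Q$ with
$$\mathbb E_{\mathsf{crs},k}\,\mathrm{TV}(\tilde Q,Q)\le n^{-2}.$$

Now run Algorithm 3 with target $\tilde Q$. The triangle inequality gives $\mathbb E\,\Gamma(\tilde Q)\le\mathbb E\,\Gamma(Q)+2/n$. The joint law of $(k,\Pi(Y))$ changes by at most $n^{-2}$. So the proof of Theorem 1 gives success probability $0.95-o(1)$.

Steps 1 and 3 of Algorithm 3 are again conditional draws for polynomial-time samplers. These samplers draw $\mathsf{crs}$, $k$, an index $i$ and a matrix from $\tilde Q$, and reveal $\mathsf{crs}$, $k$, $i$ and the first $i-1$ rows.

- For step 1, the hidden value is row $i$.
- For step 3, the sampler also reveals row $i$ and an independent row from $P$, in random order. The hidden value is the order.

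By the induction in Appendix A.3, the ideal queries have exactly these laws given $i$. The same replacement argument implements both steps with total error $o(1)$. ∎

## 5. A Defense Without Secrets

### 5.1. Cryptographic Tools

Let $\lambda$ be the security parameter. In this section, *efficient* attackers are circuits of size $\mathrm{poly}(\lambda)$, and *negligible* means $\lambda^{-\omega(1)}$. By *LWE* we mean the standard assumption that polynomial-size circuits cannot solve decisional learning with errors, for modulus-to-noise ratios up to some subexponential function of the dimension. We use four published tools. The third is unconditional, and the others follow from LWE.

1. **Homomorphic encryption [13].** For every depth bound $D$, there is a public-key scheme in which circuits of depth $D$ are evaluated deterministically, gate by gate, and always decrypt correctly. Keys, bit encryptions, the work per gate and the decryption circuit have size $\mathrm{poly}(\lambda,D)$. For any message, the public key together with the ciphertext is computationally indistinguishable from a uniform string.

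2. **Correlation-intractable hashing [14].** For every polynomial size bound $S$, there is a hash function $H$ with a uniformly random key, $\lambda$-bit outputs and running time $\mathrm{poly}(\lambda,S)$. For every circuit $g$ of size at most $S$ chosen independently of the key, an efficient attacker who is given the key finds $e$ with $H(e)=g(e)$ with only negligible probability.

3. **List-decodable codes [15].** For $\gamma>0$, there is an efficiently computable code $E:\{0,1\}^\lambda\to\{\pm1\}^t$ with $t=\mathrm{poly}(\lambda/\gamma)$. Given $\omega\in\{\pm1\}^t$, one can list all $y$ with $\langle E(y),\omega\rangle\ge\gamma t$ in time $\mathrm{poly}(\lambda/\gamma)$.

4. **Pseudorandom functions [16]** with $\lambda$-bit keys.

### 5.2. Choosing Seeds in Public

Let $\mathcal C(x,r,\rho)$ be a test circuit with one output bit. It takes an input $x$, a seed $r\in\{\pm1\}^\lambda$, and $O(\lambda)$ further random bits $\rho$. For a string $\pi$ of length at most $\lambda$, define
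$$v(x,\pi)=\Pr_{r,\rho}\,[\,\mathcal C(x,r,\rho)=1\mid r\text{ begins with }\pi\,].$$
We want seeds that pass the test about as often as random seeds do, although $x$ is chosen by an attacker who knows how we select them.

We grow $t$ seeds together, one bit per round. In each round we estimate, under encryption, how the next bit of each seed affects the test. Nobody decrypts these estimates. We hash the ciphertexts and encode the hash to obtain the next $t$ bits. Only a short list of hash values would noticeably lower the average acceptance probability. That list could be computed with the decryption key, so a correlation-intractable hash avoids it.

Set $\gamma=1/(50\lambda)$ and $N=\lambda/\gamma^2$, and let $E$ be the code for this $\gamma$.

> **Algorithm 4: Public seed selection.** Read $\mathsf{crs}$ as a hash key, a public key, and an encryption of $N$ pairs $(r^h,\rho^h)$. Start with empty strings $\pi_1,\dots,\pi_t$. For $i=1,\dots,\lambda$:
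>
> 1. For all $a\le t$, $b\in\{\pm1\}$ and $h\le N$, homomorphically evaluate
> $$\chi_{a,b,h}=\mathcal C\big(x,\ \pi_a\circ b\circ r^h_{>i},\ \rho^h\big),$$
> where $\circ$ is concatenation. Let $e_i$ be the list of resulting ciphertexts.
> 2. Append the $a$-th entry of $E(H(e_i))$ to $\pi_a$, for each $a$.
>
> Return the completed strings as seeds $r_1,\dots,r_t$.

The hash is applied only to short inputs. This keeps its cost independent of the length of $x$.

### 5.3. Theoretical Analysis

**Theorem 3.** *Assume LWE and fix $\delta>0$. There is a deterministic aggregator $f$ that uses a uniform public string of $O(n^\delta)$ bits. It runs in time $O(n^{1+\delta}d)$, makes $O(n^\delta)$ passes over the columns, and stores $O(n^{1+\delta})$ bits. Every attacker of size $\mathrm{poly}(n)$, given the string, has negligible probability of producing a $Y$ for which $f(Y)$ is not $627$-accurate.*

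The aggregator needs no estimate of $\sigma$. One string serves for polynomially many training steps, since an attacker could simulate the training run and output the input of a random step.

We derive Theorem 3 from a general statement. Let $A$ be a randomized circuit. For each input $x$, let $\mathrm{dist}_x$ be a pseudometric on its possible outputs. A *comparator* is a circuit that takes $x$ and two pairs of outputs, and decides whether the first pair is at most as far apart as the second.

**Theorem 4.** *Assume LWE. Let $A$ and a comparator have size at most $T\le\mathrm{poly}(\lambda)$ and depth at most $D$. Suppose that for every $x$ there are an output $u(x)$ and a radius $R(x)$, neither of which need be efficiently computable, such that*
$$\Pr[\mathrm{dist}_x(A(x),u(x))\le R(x)]\ge0.999 .$$
*Then there is a deterministic algorithm $A'$ with the following properties.*

1. *It uses a uniform public string of length $\mathrm{poly}(\lambda,D)$ and runs in time $T\cdot\mathrm{poly}(\lambda,D)$. Both polynomials are independent of $T$.*
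2. *Every efficient attacker, given the string, finds $x$ with $\mathrm{dist}_x(A'(x),u(x))>9R(x)$ with only negligible probability.*
3. *If both circuits can be evaluated in $p$ passes over $x$ with $s$ stored wires, including their outputs, then $A'$ uses $O(\lambda p)$ passes and $s\cdot\mathrm{poly}(\lambda,D)$ bits.*

For a decision problem, take the discrete metric and $R=0$. Then $A'$ is exactly correct on every input that can be found efficiently.

*Proof of Theorem 4.* Let $A_r$ be the output of $A$ on $x$ when its coins come from a pseudorandom function with key $r$. For each $x$, a polynomial-size circuit can test whether an output is within $R=R(x)$ of $u=u(x)$. It hard-wires $u$ and a farthest output within that radius, and calls the comparator. Hence, for large $\lambda$ and every $x$, the output $A_r$ is within $R$ of $u$ for at least a $0.998$ fraction of keys.

Let $\rho=(\rho_0,\dots,\rho_9)$ consist of ten keys. Define $\mathcal C(x,r,\rho)=1$ exactly when
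$$\mathrm{dist}_x(A_r,A_{\rho_0})\le\max_{1\le j\le9}\mathrm{dist}_x(A_{\rho_j},A_{\rho_0}).$$
For random $r$ these ten distances are exchangeable, so $v(x,\varnothing)\ge0.9$. If $A_r$ is more than $3R$ from $u$, the test rejects whenever all ten outputs $A_{\rho_j}$ are within $R$ of $u$. Such a seed has $v(x,r)\le0.02$.

Run Algorithm 4 on this test. By Lemma 4.1 below, except with negligible probability the values $v(x,r_a)$ average at least $0.8$. So more than half of the candidates $A_{r_1},\dots,A_{r_t}$ are within $3R$ of $u$.

Return the candidate that is the center of the smallest ball containing more than half of the candidates. That ball has radius at most $6R$, and it contains a candidate within $3R$ of $u$. The returned point is therefore within $9R$ of $u$.

The test has size $T\cdot\mathrm{poly}(\lambda)$ and depth $O(D)+\mathrm{poly}(\lambda)$. Each of the $\lambda$ rounds evaluates $2tN=\mathrm{poly}(\lambda)$ copies of it. The copies can run side by side in $O(p)$ passes, with a ciphertext in place of each stored wire. The final selection uses $\mathrm{poly}(\lambda)$ runs of $A$ and of the comparator, which can also run side by side. This gives the resource bounds. ∎

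**Lemma 4.1.** *Assume LWE, let $\mathcal C$ have polynomial size, and let $\mathsf{crs}$ be uniform. Suppose an efficient attacker chooses $x$ after seeing $\mathsf{crs}$. Except with negligible probability, Algorithm 4 returns seeds with*
$$\frac1t\sum_av(x,r_a)\ge v(x,\varnothing)-0.1 .$$

The proof is in Appendix A.4.

*Proof of Theorem 3.* Let $A$ be Algorithm 1, and let $\mathrm{dist}_Y(w,w')=\|\mu_w-\mu_{w'}\|_2$. Squared distances can be computed and compared exactly in one pass, within the resource bounds of Proposition 1.

Let $\mathcal V$ be the set of possible outputs $w$ for which $\mu_w$ is $33$-accurate for $Y$. Take $u(Y)$ to be any member of $\mathcal V$, and $R(Y)$ to be its diameter. Proposition 1 gives the hypothesis of Theorem 4. For every $X$ of which $Y$ is an $\epsilon$-corruption, $R(Y)\le66\sqrt\epsilon\,\sigma(X)$.

Apply Theorem 4 with $\lambda=\lceil n^{\delta'}\rceil$, for a small enough constant $\delta'>0$. Attackers of size $\mathrm{poly}(n)$ then have size $\mathrm{poly}(\lambda)$. Compute $w=A'(Y)$ and output $\mu_w$ in one more pass. Its bias factor is at most $9\cdot66+33=627$. ∎

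For $d\ge n$ and $\delta<1/4$, these resource bounds satisfy (2) with $c=\lfloor n^{1/4}\rfloor$ and any fixed $\epsilon$. So, by Theorem 2, *any* aggregator with the properties in Theorem 3 implies an infinitely-often one-way function.

## 6. Related Work

**Strong robust aggregators.** Nearly linear time was obtained by Cheng et al. [4] and Dong et al. [5]. RandEigen [6] is a randomized defense designed in response to HiDRA. Diakonikolas et al. [8] give randomized low-memory estimators for streams of samples. All of these analyses treat the coins as independent of the input. Kane et al. [17] process blocks of coordinates online with a logarithmic loss in bias, but retain information about earlier blocks without a small-memory bound.

**Attacks and lower bounds.** HiDRA [1] applies to spectral filters run separately on each chunk. Zhang et al. [18] prove an $\Omega(n^2)$ deterministic communication bound for counting large eigenvalues, and give an $\tilde O(n)$ randomized protocol. Theorem 1 gives such a separation for aggregation. It holds for polynomial bias factors and for i.i.d. benign data. Etesami et al. [19] make concentration of measure algorithmic, with a running time that depends polynomially on the inverse probability of the target event. Our target events may have superpolynomially small probability.

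**White-box attackers.** Ajtai et al. [20] study streaming algorithms whose state is public, and use cryptography for problems such as heavy hitters and matrix rank. Naor and Yogev [21] show that robust Bloom filters require one-way functions. Cohen and Naor [22] relate low-communication protocols with preset randomness to collision-resistant hashing. Theorem 2 is in the same spirit. We know of no earlier result of this kind for robust mean estimation.

**Derandomization.** Seeding an algorithm with a hash of its input is a familiar heuristic, justified in the random oracle model. Chen and Tell [23] introduced "free lunch" derandomization, in which errors are infeasible to find, and Ball et al. [24] developed it further. Their algorithms need no public string, but rely on special hardness assumptions in addition to one-way functions. Theorem 4 uses a public string and assumes only LWE.

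Hashing homomorphic ciphertexts comes from work on the Fiat–Shamir transform [25], [14]. Composing such a hash with a code is due to Holmgren et al. [26]. Growing seeds bit by bit is the method of conditional expectations, used in a related way by Goldreich [27]. Algorithm 4 combines these ideas so that the overhead does not depend on the input length.

## 7. Conclusion & Future Work

Every deterministic chunked aggregator with $sp=o(n^2)$ and many chunks can be given unbounded bias by an $\epsilon$ fraction of the clients. Preventing efficient attackers from doing so requires one-way functions. LWE suffices, with almost linear time and memory almost linear in $n$.

Three questions remain. There is a gap between the necessary and the sufficient assumption. The exponent $1/4$ in our bias bound may not be optimal. Finally, Theorem 1 restricts communication and memory, so it leaves open whether a nearly linear time deterministic aggregator with unrestricted memory can be correct on all inputs.

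## Appendix A. Complete Proofs

### A.1. Proof of Proposition 1

The average of $O(\log(1/\zeta))$ squared projections of a fixed vector onto random sign vectors is within $10\%$ of its squared norm, with probability $1-\zeta$ [28]. So with probability $0.999$, every estimate in every iteration satisfies $0.9\tau_i\le\tilde\tau_i\le1.1\tau_i$. We prove accuracy on this event.

**Two inequalities.** Let $0\le v\le w$ with $v\ne0,w$, and put $\Delta=\mu_v-\mu_{w-v}$. Then
$$M_w=M_v+M_{w-v}+\frac{|v|\,|w-v|}{|w|}\Delta\Delta^\top,\qquad \mu_v-\mu_w=\frac{|w-v|}{|w|}\Delta .$$
Hence, also when $v=w$,
$$M_v\preceq M_w,\qquad |v|(\mu_v-\mu_w)(\mu_v-\mu_w)^\top\preceq\frac{|w-v|}{|w|}M_w.\tag{3}$$

Fix any $X$ of which $Y$ is an $\epsilon$-corruption, and write $\sigma=\sigma(X)$. Let $G$ be a set of $(1-\epsilon)n$ rows on which $X$ and $Y$ agree. From now on, $v$ is the restriction of $w$ to $G$. Applying (3) to $X$ with unit weights gives $M_v\preceq n\sigma^2I$.

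Put $\nu=2h+1$ and $\Phi(w)=\operatorname{tr}M_w^\nu=\sum_iw_i\tau_i$. Call $w$ *settled* if $\Phi(w)^{1/\nu}\le50n\sigma^2$. We show that some recorded $w$ is settled. We will choose parameters with $Ln2^{-\ell}\le0.01$, so that rounding removes at most $0.01$ weight in total.

**The invariant.** We claim that, until a settled vector is recorded, each update removes no more weight inside $G$ than outside it, before rounding. Assume this for the earlier updates, and let $\xi\le\epsilon n$ be the weight lost outside $G$. Then $|w|\ge n-2\xi-0.01\ge(1-3\epsilon)n$, so step 4 has not stopped the loop. Also,
$$\frac{|w-v|}{|w|}\le\frac{\epsilon n-\xi}{n-0.01-2\xi}\le0.21 .$$
By (3),
$$\sum_{i\in G}w_i(y_i-\mu_w)(y_i-\mu_w)^\top=M_v+|v|(\mu_v-\mu_w)(\mu_v-\mu_w)^\top\preceq n\sigma^2I+0.21M_w .$$
Since $M_w$ has rank at most $n$, Hölder's inequality gives $\operatorname{tr}M_w^{\nu-1}\le2\Phi^{1-1/\nu}$. If $w$ is not settled, it follows that
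$$\sum_{i\in G}w_i\tau_i\le2n\sigma^2\Phi^{1-1/\nu}+0.21\Phi\le\Phi/4 .$$
Thus $\sum_{i\in G}w_i\tilde\tau_i\le Z/3$, and the update removes at most $\theta Z/3$ from $G$.

By minimality of $\theta$, the sum in step 3 is at most $Z/4$. The total weight removed is therefore
$$\sum_iw_i\min(1,\theta\tilde\tau_i)\ge\theta\sum_iw_i\tilde\tau_i\big(1-\min(1,\theta\tilde\tau_i)\big)\ge3\theta Z/4 .$$
This is more than twice $\theta Z/3$, which proves the claim.

**Progress.** Let $w'$ be the updated weights, so that $M_{w'}\preceq M_w$. If $e$ is a unit eigenvector of $M_{w'}$ with eigenvalue $\kappa$, Jensen's inequality gives $e^\top M_w^{\nu-1}e\ge(e^\top M_we)^{\nu-1}\ge\kappa^{\nu-1}$. Hence
$$\Phi(w')\le\operatorname{tr}(M_w^{\nu-1}M_{w'})\le\sum_iw_i'\tau_i\le\Phi(w)-Z/8.8\le0.9\,\Phi(w).$$
Initially $\Phi\le\mathrm{poly}(n)^\nu$. An unsettled vector has $\Phi>0$, so it gives weight at least $2^{-\ell}$ to each of two distinct integer vectors. By (3), it has $\Phi\ge2^{-(\ell+1)\nu}$. A settled vector is therefore recorded within $L=O(\nu(\ell+\log n))$ iterations. A suitable $\ell=O(\log n)$ gives $Ln2^{-\ell}\le0.01$.

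**Accuracy.** The returned $w$ minimizes $Z$, so $\Phi(w)\le\frac{11}9(50n\sigma^2)^\nu$ and $\|M_w\|_2\le62n\sigma^2$. It has $|w|\ge2n/5$ and $|v|\ge(1-4\epsilon)n\ge n/5$. Applying (3) to $Y$ and then to $X$ gives
$$\|\mu_w-\mu_v\|_2^2\le775\,\epsilon\sigma^2,\qquad\|\mu_v-\mu(X)\|_2^2\le20\,\epsilon\sigma^2 .$$
Finally, $\sqrt{775}+\sqrt{20}<33$.

**Resources.** Let $\bar Y$ have rows $y_i-\mu_w$, and let $W=\operatorname{diag}(w)$. The projections in step 1 are the entries of
$$\bar YM_w^hg=(\bar Y\bar Y^\top W)^h\,\bar Yg .$$
Centering acts on each column separately. Computing $\bar Yg$, or multiplying an $n$-vector by $\bar Y\bar Y^\top$, is a sum of one term per column. It takes one pass and $O(nd)$ arithmetic operations.

After common denominators are cleared, all numbers are integers of $\mathrm{polylog}(n)$ bits. So the arithmetic is exact, and only $\mathrm{polylog}(n)$ values of $\theta$ need be tried. Summing along balanced binary trees gives polylogarithmic depth and needs $O(\log d)$ stored partial sums per entry. ∎

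### A.2. Proof of Lemma 1.1

**Each shard is null.** Fix $k$ and a shard $j$. Let $\eta_i$ be the probability under $U$ that the next entry of column $k_j$ is $1$, given $\Pi$ and $a_{<i}$. Then $\mathbb E[\hat\eta_i\mid\Pi,a_{<i}]=\eta_i$. The label $z_i$ is independent of $(\Pi,a_{<i},\hat\eta_i)$. By (1), $a_i$ is therefore $\mathrm{Ber}(\eta_i)$ given $(\Pi,a_{<i})$. By induction, $(\Pi,a_{\le i})$ has its null law for every $i$. In particular, Algorithm 2 conditions only on events of positive probability. After step 3, $(\Pi,Y_j)$ has its null law too.

Each shard thus lies in the corresponding factor of the product set of $\Pi$. So $\Pi(Y)=\Pi$, which proves the first assertion.

**The likelihood ratio.** Write $a^j$ for the special column of shard $j$. Let $F_j(\cdot\mid z,\Pi)$ be its conditional law in Algorithm 2, and let $F(\cdot\mid z)=\prod_i\mathrm{Ber}(q_{z_i})$. Under $U$, the shards are independent given $\Pi$, by the rectangle property. The joint laws of the labels and the matrix, in Algorithm 2 and in Section 4.1, are therefore respectively
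$$\Pr(z)\,U(Y)\prod_j\frac{F_j(a^j\mid z,\Pi)}{U(a^j\mid\Pi)}\qquad\text{and}\qquad\Pr(z)\,U(Y)\prod_j\frac{F(a^j\mid z)}{U(a^j)} .$$
Let $I_j$ be the mutual information between column $k_j$ and $\Pi$ under $U$. Since $(\Pi,a^j)$ has its null law, $\mathbb E\log[U(a^j\mid\Pi)/U(a^j)]=I_j\ge0$. Discarding $z$ cannot increase relative entropy. Hence
$$\mathrm{KL}(Q\|P^n)\le\sum_j\mathbb E\log\frac{F_j(a^j\mid z,\Pi)}{F(a^j\mid z)}.\tag{4}$$

**One shard.** We have $\mathrm{KL}(\mathrm{Ber}(q')\|\mathrm{Ber}(q))\le(q'-q)^2/(q(1-q))$. By the chain rule and convexity, term $j$ of (4) is at most
$$\sum_i\mathbb E\,\frac{(q_{z_i}(\hat\eta_i)-q_{z_i})^2}{q_{z_i}(1-q_{z_i})} .$$
Condition on $\hat\eta_i=\eta$ and average over the independent label $z_i$. For $\eta\le\alpha$ the summand is
$$\frac{(\eta-\alpha)^2}{\alpha^2}\,\mathbb E\frac{q_{z_i}}{1-q_{z_i}},$$
and for $\eta\ge\alpha$ it is
$$\frac{(\eta-\alpha)^2}{(1-\alpha)^2}\,\mathbb E\frac{1-q_{z_i}}{q_{z_i}} .$$
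Now $\mathbb Eq_{z_i}=\alpha$, $q_{z_i}\ge\alpha/2$ and $1-q_{z_i}\ge(1-\alpha)/2$. So both expressions are at most $2(\eta-\alpha)^2/(\alpha(1-\alpha))\le3(\eta-\alpha)^2/\alpha$.

Sampling gives $\mathbb E(\hat\eta_i-\alpha)^2\le\mathbb E(\eta_i-\alpha)^2+1/(4n)$. Pinsker's inequality and the chain rule give $\sum_i\mathbb E(\eta_i-\alpha)^2\le I_j/2$. Term $j$ of (4) is thus at most $(3/\alpha)(I_j/2+1/4)$.

**Averaging over $k$.** The $cm$ active columns are independent under $U$. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$, which is at most $B+cm$. Each column is special with probability $1/m$, so $\mathbb E_k\sum_jI_j\le B/m+c$. Substituting in (4) proves the lemma. ∎

### A.3. Proof of Lemma 1.2

Assume inductively that $y_{<i}\sim Q_{i-1}$. The row $y_i^0\sim P$ is independent of these rows.

Given the earlier rows and the ordered pair, $\beta$ and the $n-1$ extra samples are i.i.d. Condition also on $(n_1,n_2)$. Then $\beta=1$ with probability $n_1/n$. Step 4 moves the selected position from $1$ to $2$ with probability $\min(n_1,n_2)/n$, and from $2$ to $1$ with the same probability. So the selected position has the same conditional law as $\beta$. It follows that $y_{\le i}$ has the law of $(y_{<i},y')$, which is $Q_i$.

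The row can change only if the selected position stays at $\beta$. This has conditional probability $|n_1-n_2|/n$. Let $\psi$ be the probability that $\beta=1$, given the earlier rows and the ordered pair. The variance bound for $n$ independent signs gives
$$\mathbb E|n_1-n_2|/n\le\mathbb E|2\psi-1|+n^{-1/2}.$$
Write $Q'$ for the law of row $i$ under $Q$ given $y_{<i}$. By Bayes' rule,
$$\mathbb E\big[\,|2\psi-1|\ \big|\ y_{<i}\big]=\mathrm{TV}(Q'\times P,\ P\times Q')\le2\,\mathrm{TV}(Q',P).$$
The expectation of $\mathrm{TV}(Q',P)$ is $\mathrm{TV}(Q_i,Q_{i-1}\times P)$. Summing over $i$ gives the bound $2\Gamma(Q)+\sqrt n$.

Finally, $\sum_i\mathrm{KL}(Q_i\|Q_{i-1}\times P)=\mathrm{KL}(Q\|P^n)$. Pinsker's inequality and Cauchy–Schwarz give the bound on $\Gamma(Q)$. ∎

### A.4. Proof of Lemma 4.1

We first analyze a *structured* string. It consists of a uniform hash key, a properly generated public key, and an encryption of $N$ independent uniform pairs $(r^h,\rho^h)$. For a prefix $\pi$, define
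$$\hat v(x,\pi)=\frac1N\sum_h\mathcal C\big(x,\ \pi\circ r^h_{>|\pi|},\ \rho^h\big).$$
In a given round, put
$$\Delta_a=\tfrac12\big(v(x,\pi_a\circ(+1))-v(x,\pi_a\circ(-1))\big),$$
and define $\hat\Delta_a$ in the same way from $\hat v$. Then $v(x,\pi_a\circ b)=v(x,\pi_a)+b\Delta_a$. So round $i$ changes the average of the values $v(x,\pi_a)$ by exactly
$$\langle E(H(e_i)),\Delta\rangle/t.\tag{5}$$

**Step 1: the encrypted estimates are accurate.** We show that, except with negligible probability, $|\hat v-v|\le\gamma$ on all $2t\lambda$ prefixes $\pi_a\circ b$ that the algorithm considers.

Consider a distinguisher that chooses the $N$ pairs and receives either a public key with their encryption or a uniform string. It adds a hash key and runs the attacker and Algorithm 4, neither of which needs the secret key. For every prefix considered, it computes $\hat v$ from its pairs and a second estimate $\hat v'$ from $N$ fresh pairs. It accepts if $|\hat v-\hat v'|>\gamma/2$ for some prefix.

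With a uniform string, $x$ and the prefixes are independent of both sets of pairs. By Hoeffding's inequality, each estimate is within $\gamma/4$ of $v$ except with probability $2e^{-\lambda/8}$. The distinguisher then accepts with negligible probability. By security of the encryption, the same holds with the structured string. In that case $\hat v'$ is still within $\gamma/4$ of $v$, except with negligible probability. This proves the claim, and hence $|\hat\Delta_a-\Delta_a|\le\gamma$ throughout.

**Step 2: the hash avoids harmful values.** We show that, except with negligible probability, every round satisfies
$$\langle E(H(e_i)),\hat\Delta\rangle>-\gamma t.\tag{6}$$
For $b\in\{\pm1\}$ and $h\le N$, define $\omega^{b,h}\in\{\pm1\}^t$ by $\omega^{b,h}_a=b(1-2\chi_{a,b,h})$. The average of these $2N$ vectors is $-2\hat\Delta$. If (6) fails, one of them has inner product at least $2\gamma t$ with $E(H(e_i))$.

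Let $g_{\mathsf{sk},j}$ be the following circuit. It decrypts its input with the secret key $\mathsf{sk}$, forms the vectors $\omega^{b,h}$, list-decodes each of them, and outputs entry $j$ of the combined list. The list is padded to a fixed length $\Lambda=\mathrm{poly}(\lambda)$. The size of this circuit is polynomial in $\lambda$ and the depth of $\mathcal C$, and we use it as the size bound for $H$.

If (6) fails in round $i$, correctness of decryption gives $H(e_i)=g_{\mathsf{sk},j}(e_i)$ for some $j$. Suppose this happens with probability $\zeta$. Choose the encryption keys, the pairs, and uniform indices $i$ and $j$, all independently of the hash key. Given the hash key, run the attacker and Algorithm 4, and output $e_i$. This finds a point where $H$ equals $g_{\mathsf{sk},j}$ with probability at least $\zeta/(\lambda\Lambda)$. Correlation intractability forces $\zeta$ to be negligible.

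By Steps 1 and 2, the change (5) is at least $-2\gamma$ in every round. The total loss
$$v(x,\varnothing)-\frac1t\sum_av(x,r_a)$$
is therefore at most $2\gamma\lambda=0.04$, except with negligible probability.

**Step 3: a uniform string.** Given any string, a distinguisher can run the attacker and Algorithm 4. It can then estimate the total loss to within $0.01$ by fresh sampling, with negligible error probability. Let it accept when the estimate exceeds $0.07$.

It accepts a structured string with negligible probability. It accepts a uniform string with probability at least that of a loss above $0.1$, minus a negligible amount. The two kinds of string are computationally indistinguishable, so a loss above $0.1$ has negligible probability. ∎
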